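\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}

\title{Counting the limit regimes of polynomial stochastic systems with application to rotating rigid bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with a stochastic counterpart of Hilbert's sixteenth problem: how many long-time regimes can a polynomial stochastic differential equation of degree $d$ have?
For planar systems whose Stratonovich drift and noise fields span the plane at one point at least, it is proved that there are at most $704d^2$ ergodic measures besides the point masses at equilibria. The order $d^2$ is attained. No compactness, hyperbolicity, or lower bound on the noise intensity is needed.
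In $\R^n$, the sharp order for the number of absolutely continuous ergodic measures is $d^n$, provided that the drift and the Lie algebra of the noise fields span the space at some point. Without this condition there is no bound for $n\ge4$ and large $d$.
The equilibrium-free limit sets of bounded sample paths are also classified for all planar systems with $C^2$ vector fields, and this classification is shown to fail in the classes $C^{1,\alpha}$, $\alpha<1$.
Two models of a controlled rigid body serve as illustrations.
\end{abstract}

\section{Introduction}

LaSalle's method derives stability from information about limit sets. Its stochastic versions go back to Kushner~\cite{Ku} and Mao~\cite{Mao}, and Zuyev and Vasylieva~\cite{ZV} have applied it to the partial stabilization of rotating bodies. The latter paper singles out the limit sets of stochastic differential equations as a difficult subject. Its examples show why: the noise enters only some of the equations and vanishes on an invariant set, so H\"ormander's rank condition cannot hold everywhere.

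For deterministic planar systems, the Poincar\'e--Bendixson theorem describes the limit sets, and Hilbert's sixteenth problem asks for the maximal number $H(d)$ of limit cycles in degree $d$. Christopher and Lloyd~\cite{CL} have shown that $H(d)$ grows at least like $d^2\log d$. A proof that $H(d)$ is finite has been announced in the preprint~\cite{OA}. The ergodic measures of a planar flow, apart from the point masses at equilibria, are carried by its periodic orbits. It is therefore natural to pose Hilbert's question for the ergodic measures of a stochastic system.

In the papers by Kliemann~\cite{Kl} and by Arnold and Kliemann~\cite{AK}, the ergodic measures of hypoelliptic diffusions have been related to invariant control sets. This theory gives finiteness on a compact manifold when the rank condition holds everywhere, but it gives no estimate in terms of the degree. The work by Bakhtin, Raqu\'epas, and Young~\cite{BRY} classifies the long-time behavior of one- and two-dimensional diffusions that degenerate on the boundary of a domain, under genericity assumptions. Non-uniqueness of stationary measures in the presence of an invariant manifold is studied in~\cite{BBP}. We are not aware of an earlier bound for the number of ergodic measures in terms of the degree.

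Our goal is to find the exact order of this number and to describe the limit sets. For planar polynomial systems whose vector fields are not everywhere collinear, the order turns out to be $d^2$ (Theorems~1 and~3). Thus arbitrarily weak noise of this kind and of degree at most $d$ brings the count below the deterministic lower bound when $d$ is large. The idea is to construct one algebraic curve that meets every invariant set with interior points, and to split it into few pieces, each of which can be traversed by a control path. This is in the spirit of Canny's roadmaps~\cite{Ca} and of Khovanskii's counting of contact points~\cite{Kh}.

Section~2 contains definitions and auxiliary facts. The upper bounds in the plane and in $\R^n$ are proved in Section~3, and their sharpness is examined in Section~4. Section~5 treats limit sets of planar systems with $C^2$ vector fields. Rigid body models are considered in Section~6.

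\section{Invariant sets and stationary regimes}

Consider the It\^o system
\begin{equation}
dx(t)=f(x)dt+\sigma(x)dW(t),\quad x\in\R^n,\; n\ge2,
\label{sys}
\end{equation}
where $W=(w_1,\dots,w_k)^T$ is a standard Wiener process. Let $X_1,\dots,X_k$ be the columns of $\sigma$, called the noise fields. The Stratonovich drift and the generator are
$$
X_0=f-\frac12\sum_{j=1}^k\frac{\partial X_j}{\partial x}X_j,\qquad \mathcal L=X_0+\frac12\sum_{j=1}^kX_j^2 .
$$
Except in Theorem~5, the fields $X_0,\dots,X_k$ are at least of class $C^2$. Solutions are considered up to their explosion time. If the fields are $C^\infty$, then $\mathcal N$ denotes the Lie algebra generated by $X_1,\dots,X_k$.

We say that~\eqref{sys} has {\em degree at most $d$}, $d\ge1$, if $X_0,\dots,X_k$ are polynomial of degree at most $d$. If $f$ and $\sigma$ have degree at most $d_0\ge1$, one can take $d=2d_0-1$. An {\em equilibrium} is a common zero of $X_0,\dots,X_k$. The $\omega$-limit set of a bounded sample path is denoted by $G^+$. It is nonempty, compact, and connected.

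\begin{definition}
A closed set $K$ is forward invariant if every solution starting in $K$ remains in $K$ almost surely. The smallest closed forward invariant set containing $A$ is denoted by $R(A)$. A closed set $K$ with nonempty interior is a transitive domain if $K=R(B)$ for every open ball $B\subset K$.
\end{definition}

\begin{definition}
A probability measure $\mu$ is stationary if the solution with initial law $\mu$ does not explode and has the law $\mu$ at all times. It is ergodic if, moreover, the time averages of every bounded continuous function along this solution converge almost surely to its $\mu$-mean. A stationary regime is an ergodic measure that is not a point mass at an equilibrium.
\end{definition}

A curve $\gamma:[0,T]\to\R^n$ is called {\em admissible} if
\begin{equation}
\dot\gamma=u_0(t)X_0(\gamma)+\sum_{j=1}^ku_j(t)X_j(\gamma),\qquad u_0\ge0,
\label{adm}
\end{equation}
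with piecewise continuous $u_0,\dots,u_k$. By the Stroock--Varadhan theorem~\cite{SV}, for compactly supported fields the support of the law of a solution on $[0,T]$ is the closure of the set of curves~\eqref{adm} with $u_0=1$ and the same initial point. Every admissible curve is a uniform limit of reparametrized curves with $u_0=1$. After cutting off the fields, this gives two standard facts:
\begin{itemize}
\item[(S1)] if an admissible curve leads from $p$ into an open set $B$, then $P_p\{x(T)\in B\}>0$ for some $T>0$;
\item[(S2)] a closed set is forward invariant if and only if it contains every admissible curve that starts in it.
\end{itemize}
For smooth fields, (S2) remains true if finitely many elements of $\mathcal N$ are added to the noise fields in~\eqref{adm}. Indeed, the flows of sums and brackets are limits of compositions of the original flows.

The next three lemmas adapt known arguments to the present setting (cf.~\cite{Ku,Kl,AK,BLMZ}).

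\begin{lemma}
The support of a stationary measure is forward invariant. For every initial point, almost every bounded path has the following properties:
\begin{itemize}
\item[a)] $G^+$ is forward invariant;
\item[b)] once the path is at an interior point of any closed forward invariant set, it stays in that set;
\item[c)] if $G^+$ has an interior point, then $G^+$ is a transitive domain.
\end{itemize}
\end{lemma}

{\em Proof.}
Fix a countable base $\mathcal B$ of open balls. Call a pair $B,B'\in\mathcal B$ linked if $\inf_{x\in\overline B}P_x\{x(T)\in B'\}>0$ for some $T>0$. This probability is lower semicontinuous in $x$. Hence, by (S1), if an admissible curve leads from $p$ to $q$, then every $B'\ni q$ belongs to a linked pair $B,B'$ with $p\in B$.

For a linked pair and a stationary $\mu$, the inequality $\mu(B)>0$ implies $\mu(B')>0$. This proves the first assertion. By the strong Markov property and the conditional Borel--Cantelli lemma, almost every path that visits $B$ at arbitrarily large times also visits $B'$ at arbitrarily large times. There are countably many pairs, so a) follows.

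Almost surely, for all $B\in\mathcal B$ and all rational $s$, the inclusion $x(s)\in B$ implies $x(t)\in R(B)$ for $t\ge s$. This gives b), simultaneously for all invariant sets. Finally, let $B\subset G^+$ be an open ball. Then $R(B)\subset G^+$ by a). The path enters $B$, so $G^+\subset R(B)$ by b).
$\square$

A {\em frame} is a tuple $Y_0,\dots,Y_{n-1}$ in which $Y_1,\dots,Y_{n-1}$ are noise fields or, in the smooth case, elements of $\mathcal N$, while $Y_0$ is either of the same kind or equal to $X_0$. For a given frame we put
$$
\Delta=\det(Y_0,\dots,Y_{n-1}),\qquad O=\{x\,|\,\Delta(x)\ne0\}.
$$

\begin{lemma}
A closed forward invariant set that meets $O$ has an interior point. Distinct transitive domains do not intersect in $O$.
\end{lemma}

{\em Proof.}
Let $p\in K\cap O$. The map $s\mapsto e^{s_0Y_0}\cdots e^{s_{n-1}Y_{n-1}}p$ is a local diffeomorphism at $s=0$, and it takes all small $s$ with $s_0>0$ into $K$. If two transitive domains meet in $O$, their intersection therefore contains a ball $B$, and both are equal to $R(B)$.
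$\square$

Given ergodic measures $\mu\ne\mu'$, choose a bounded continuous $\varphi$ whose means differ, and set
\begin{equation}
h(x)=P_x\Big\{\text{no explosion, and }\frac1t\int_0^t\varphi(x(s))ds\to\int\varphi\,d\mu\Big\}.
\label{h}
\end{equation}
Then $h=1$ holds $\mu$-almost everywhere and $h=0$ holds $\mu'$-almost everywhere.

\begin{lemma}
For $C^\infty$ fields, the supports of distinct ergodic measures do not intersect in $O$.
\end{lemma}

{\em Proof.}
We first check that $\mathcal Lh=0$ in the sense of distributions. Let $\psi\in C_c^\infty$, and let $S_t$ be the semigroup of a compactly supported smooth system that coincides with~\eqref{sys} near $\supp\psi$. The probability of leaving a fixed neighborhood of $\supp\psi$ before time $t$ is $o(t)$, uniformly over initial points in $\supp\psi$. The event in~\eqref{h} is shift invariant, so $S_th=h+o(t)$ uniformly on $\supp\psi$. The identity
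$$
\int\psi\,(S_th-h)\,dx=\int_0^t\!\!\int(\mathcal L^*\psi)\,S_sh\,dx\,ds
$$
holds with any test function in place of $h$, by the backward Kolmogorov equation. It extends to bounded Borel functions by the monotone class theorem. Dividing by $t$ and letting $t\to0$, we get $\int h\,\mathcal L^*\psi\,dx=0$.

Stationarity gives $\mathcal L^*\mu=\mathcal L^*\mu'=0$. The Lie algebra generated by $X_0,\dots,X_k$ has full rank on $O$, so $\mathcal L$ and $\mathcal L^*$ are hypoelliptic there by H\"ormander's theorem~\cite{Ho}. Thus $\mu$ and $\mu'$ have smooth densities on $O$, and $h$ agrees Lebesgue-almost everywhere on $O$ with a smooth function. That function equals $1$ on $O\cap\supp\mu$ and $0$ on $O\cap\supp\mu'$.
$\square$

\section{Main result}

We will use the following estimate of Basu, Pollack, and Roy~\cite{BPR}. Let $V\subset\R^n$ be an algebraic set of real dimension at most $r$, defined by polynomials of degree at most $m$. Partition $V$ according to the signs ($+$, $-$, or $0$) of $s$ further polynomials of degree at most $m$. Then the total number of connected components of the parts is at most
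\begin{equation}
\sum_{j=0}^{r}\binom sj4^j\,m(2m-1)^{n-1}.
\label{bpr}
\end{equation}

\begin{lemma}
Let a frame of a polynomial system consist of fields of degree at most $\ell\ge1$, let $\Delta\not\equiv0$, and put $m=(n-1)(n+2)\ell$. Consider a family of closed forward invariant sets, each of which meets $O$ and no two of which intersect in $O$. Then the family has at most $25\,m(2m-1)^{n-1}$ members. If $n=2$, it has at most $288\ell^2$ members.
\end{lemma}

{\em Proof.}
For $a\in\R^n$ define
$$
\Phi(x)=\Delta(x)^2e^{-\|x-a\|^2},\qquad F_i=Y_i\Delta-\Delta\,\langle x-a,Y_i\rangle,\quad i=1,\dots,n-1,
$$
so that $Y_i\Phi=2\Delta e^{-\|x-a\|^2}F_i$. The gradients of the $F_i$ with respect to $a$ are the vectors $\Delta Y_i$, which are linearly independent on $O$. By the parametric Sard theorem, we can fix $a$ so that $0$ is a regular value of $F=(F_1,\dots,F_{n-1})$ on $O$. Then
$$
\Gamma=\{x\in O\,|\,F(x)=0\}
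$$
is a smooth one-dimensional manifold.

Every member $K$ of the family meets $\Gamma$. Indeed, $\Phi$ tends to zero at infinity and is positive somewhere on the closed set $K$. So $\Phi|_K$ attains its maximum at a point $p\in O$. For $i\ge1$, the integral curve of $Y_i$ through $p$ lies in $K$ for both signs of time. Hence $Y_i\Phi(p)=0$, that is, $p\in\Gamma$.

Now put $D=\det(Y_iF_j)_{i,j=1}^{n-1}$. Write a nonzero tangent vector to $\Gamma$ as $\tau=u_0Y_0+\dots+u_{n-1}Y_{n-1}$. Since $\tau$ spans the kernel of $dF$, the restriction of $dF$ to the span of $Y_1,\dots,Y_{n-1}$ is singular exactly when this span contains $\tau$. Thus
\begin{equation}
u_0=0\iff D=0.
\label{contact}
\end{equation}
Partition $\Gamma$ by the signs of $\Delta$ and $D$, and call the connected components of the parts {\em pieces}. Two distinct points of a piece are joined by a regular arc inside that piece. By~\eqref{contact}, the coefficient $u_0$ of its velocity either vanishes identically or has a constant sign. So $u_0\ge0$ for one of the two orientations of the arc. By (S2), a closed forward invariant set containing its initial point also contains its terminal point. Consequently, two different members of the family cannot meet the same piece.

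It remains to count the pieces. We have
$$
\deg\Delta\le n\ell,\qquad \deg F_i\le(n+1)\ell+1,\qquad \deg D\le(n-1)(n+2)\ell,
$$
and all these numbers are at most $m$. Apply~\eqref{bpr} to $V=\{F=0\}$ with $s=2$. The sum of the factors $\binom2j4^j$ is at most $25$. If $n=2$, then $F\not\equiv0$, so $r=1$ and $m=4\ell$, and the bound is $9\cdot4\ell(8\ell-1)\le288\ell^2$.
$\square$

\begin{theorem}
Let $n=2$, let system~\eqref{sys} have degree at most $d$, and let
\begin{equation}
\Delta=\det(X_i,X_j)\not\equiv0\quad\text{for some }\;0\le i<j\le k.
\label{nc}
\end{equation}
Then:
\begin{itemize}
\item[1)] the system has at most $704d^2$ stationary regimes;
\item[2)] any family of pairwise disjoint closed forward invariant sets, each containing a non-equilibrium point, has at most $704d^2$ members;
\item[3)] there are at most $288d^2$ transitive domains, and for every initial point the limit set of almost every bounded path is one of these domains, an equilibrium, or a finite connected graph in the curve $\{\Delta=0\}$.
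\end{itemize}
\end{theorem}

{\em Proof.}
Take the frame $Y_0=X_i$, $Y_1=X_j$, and let $Z=\{\Delta=0\}$. By Lemmas~1, 3, and~4, at most $288d^2$ ergodic measures have supports that meet $O$. By Lemma~4, at most $288d^2$ sets of the family in 2) meet $O$. We show that at most $416d^2$ regimes, and at most $416d^2$ sets of the family, are contained in $Z$.

Assume $Z\ne\emptyset$, and let $Q$ be the square-free part of $\Delta$. The set $\{Q=0,\nabla Q=0\}$ is finite. Partition $Z$ by the signs of $\|\nabla Q\|^2$, $\|\sigma\|^2$, and $\|X_0\|^2$, where the norms are Euclidean. Discard the parts consisting of equilibria, and call the connected components of the remaining parts {\em cells}. By~\eqref{bpr} with $r=1$, $s=3$, and $m=4d$, there are at most $13\cdot32d^2=416d^2$ cells. By analyticity, a cell is either a point or a connected analytic curve that is open in $Z$.

Suppose that a closed forward invariant set $K\subset Z$ meets a cell $A$ which is not a point. Since $A$ contains no equilibria, $K$ contains a nonconstant admissible curve issuing from $A$, and hence a subarc of $A$. The forward integral curves of $X_0,\dots,X_k$ starting on this subarc stay in $Z$. So all the fields are tangent to the subarc and, by analyticity, to the whole of $A$.

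If $\sigma\ne0$ on $A$, a solution starting on $A$ is therefore a nondegenerate one-dimensional diffusion until it leaves $A$. If $\sigma=0$ on $A$, it moves along $A$ with the nonvanishing velocity $X_0$. In both cases:
\begin{itemize}
\item[$(*)$] of any two points of $A$, one is hit with positive probability by the solution starting at the other.
\end{itemize}
Property $(*)$ is trivial for a one-point cell. It follows that two disjoint closed forward invariant subsets of $Z$ cannot meet the same cell. This proves 2).

An ergodic measure that charges the set of equilibria is the limit of the occupation measures of a constant path, so it is a point mass at an equilibrium. Hence every regime supported in $Z$ charges a cell. Suppose that two such regimes $\mu\ne\mu'$ charge the same cell $A$. Then $(*)$ holds, and the function~\eqref{h} takes both values $0$ and $1$ on $A$. However, if $h(p)\in\{0,1\}$ and $q$ is hit from $p$ with positive probability, then $h(q)=h(p)$ by the strong Markov property. This contradiction proves 1).

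Every transitive domain meets $O$, because $Z$ is nowhere dense. Lemmas~2 and~4 bound the number of these domains by $288d^2$. If $G^+$ meets $O$, it is one of them, by Lemmas~1 and~2. Otherwise $G^+$ is a compact connected subset of the algebraic curve $Z$, and so it is a point or a finite graph. A forward invariant point is an equilibrium.
$\square$

Condition~\eqref{nc} cannot be dropped. If $k=1$ and $X_1=X_0$, every periodic orbit of $X_0$ carries a regime. Their number can then be of order $d^2\log d$ by~\cite{CL}, and it is infinite when $X_0$ has a center.

\begin{theorem}
Let system~\eqref{sys} in $\R^n$ have degree at most $d$, and let
\begin{equation}
\R X_0(p)+\{Y(p)\,|\,Y\in\mathcal N\}=\R^n\quad\text{for some }p\in\R^n.
\label{span}
\end{equation}
Then there is a polynomial $\Delta\not\equiv0$ such that at most $13(4n^3d)^n$ ergodic measures are not concentrated on $\{\Delta=0\}$. In particular, this bounds the number of absolutely continuous ergodic measures. The same bound holds for the number of transitive domains, and the limit set of almost every bounded path is one of these domains or lies in $\{\Delta=0\}$.
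\end{theorem}

{\em Proof.}
Let $r_i$ be the maximal rank of the family of brackets of $X_1,\dots,X_k$ of length at most $i$. It is attained on an open dense set. If $r_{i+1}=r_i$, then on that set these brackets span a distribution preserved by bracketing with each noise field, so the distribution contains all of $\mathcal N$. Hence the brackets of length at most $n$ span the values of $\mathcal N$ on an open dense set. Their degrees do not exceed $nd$.

Condition~\eqref{span} is open in $p$. So there is a frame of degree at most $\ell=nd$ with $\Delta\not\equiv0$. The assertions now follow from Lemmas~1--4, since $m\le2n^3d$ and $25m(2m-1)^{n-1}\le13(2m)^n$.
$\square$

If, in addition, the Lie algebra generated by $X_0,\dots,X_k$ has full rank everywhere, then every stationary measure has a density, and Theorem~2 counts all ergodic measures.

\section{Sharpness of the estimates}

The next theorem shows that the orders $d^2$ and $d^n$ are exact. It also shows that, without~\eqref{span}, the problem in $\R^3$ contains Hilbert's problem, and that no bound exists in higher dimensions.

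\begin{theorem}
Let $d\ge2$. There are systems of degree at most $d$ with each of the following properties:
\begin{itemize}
\item[1)] $n=2$, $k=1$, condition~\eqref{nc} holds, and there are at least $\lfloor d/2\rfloor^2$ regimes;
\item[2)] $n\ge2$ is arbitrary, condition~\eqref{span} holds, and there are at least $\lfloor d/2\rfloor^n$ absolutely continuous ergodic measures;
\item[3)] $n=3$, $k=1$, and there are at least $M/2$ absolutely continuous ergodic measures, for any given integer $M\le H(d)$;
\item[4)] $k=1$ and the number of absolutely continuous ergodic measures is arbitrarily large, for any fixed $n\ge4$ and $d\ge\max\{13,n-1\}$.
\end{itemize}
\end{theorem}

{\em Proof.}
Recall that every nonempty compact forward invariant set carries an ergodic measure, by the Krylov--Bogolyubov theorem. Put $l=\lfloor d/2\rfloor$ and $g(s)=\prod_{i=1}^{2l}(s-i)$.

1) The function $V=g(x_1)+g(x_2)$ has $l^2$ nondegenerate minima. Surround them by small disjoint discs bounded by level curves of $V$. Take $X_1=(-\partial_2V,\partial_1V)^T$ and $X_0=-\nabla V+(\delta,0)^T$. For small $\delta>0$, condition~\eqref{nc} holds, and the discs are forward invariant and contain no equilibria.

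2) Take $k=n$, $X_j=g(x_j)\partial_j$, and $X_0=-\sum_jg'(x_j)\partial_j$. The coordinates are independent diffusions. On each interval $(2i-1,2i)$, $1\le i\le l$, we have $g<0$. The scale density $|g|^{-1}e^{2/|g|}$ is not integrable at either end, and the speed density $|g|^{-1}e^{-2/|g|}$ is integrable. So in each of the $l^n$ open product boxes the solution is a nondegenerate diffusion that never exits and has a stationary probability density. The corresponding measure is ergodic.

3) We use a general construction. Let a polynomial field $v$ on $\R^{n-1}$ have $M'$ hyperbolic attracting cycles. For $x=(y,z)\in\R^{n-1}\times\R$, put
\begin{equation}
X_0=\big(v(y)+\delta\,(z,z^2,\dots,z^{n-1})\big)\cdot\partial_y-z\partial_z,\qquad X_1=(1-z^2)\partial_z.
\label{embed}
\end{equation}
The cycles have disjoint compact neighborhoods $U_i$ with smooth boundaries that $v$ crosses strictly inwards. For small $\delta>0$, each set $U_i\times[-1,1]$ is forward invariant and carries an ergodic measure $\mu_i$.

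Take $\chi\in C_c^\infty(\R)$ with $\chi'(0)=1$, and let $\psi_\varepsilon=\varepsilon\chi((1\mp z)/\varepsilon)$. As $\varepsilon\to0$, the functions $\mathcal L\psi_\varepsilon$ converge boundedly to the indicator of $\{z=\pm1\}$. Since $\int\mathcal L\psi_\varepsilon\,d\mu_i=0$, the measure $\mu_i$ is concentrated on $\{|z|<1\}$. H\"ormander's condition holds there, because the first $n-1$ derivatives of $(z,\dots,z^{n-1})$ are linearly independent. Thus~\eqref{embed} has at least $M'$ absolutely continuous ergodic measures.

By~\cite[Theorem~2]{GS}, for every integer $M\le H(d)$ some planar field of degree $d$ has at least $M$ hyperbolic limit cycles. After reversing time if necessary, at least half of them are attracting. This proves 3).

4) It suffices to find fields on $\R^3$ of degree at most $13$ with arbitrarily many hyperbolic attracting cycles. One then adds the equations $\dot y_i=-y_i$, $4\le i\le n-1$, and applies~\eqref{embed}. The failure of Hilbert-type bounds for deterministic systems in higher dimensions is a known phenomenon (cf.~\cite{BZ}); we give an explicit family.

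On the unit sphere in $\mathbb C^2$, let $\lambda=-\varepsilon\im\xi\,\im\eta$ and consider
$$
\dot\xi=(i+\lambda|\eta|^2)\xi,\qquad \dot\eta=\big(iN\im\dot\xi-i\varepsilon\im\eta-\lambda|\xi|^2\big)\eta .
$$
After substituting $\dot\xi$, this is a field of degree $6$ tangent to the sphere. In the coordinates $\xi=re^{i\theta}$, $\eta=\rho e^{i(\psi+Nr\sin\theta)}$, where $0<r<1$ and $\rho=\sqrt{1-r^2}$, it reads
$$
\dot\theta=1,\quad \dot r=-\varepsilon r^2\rho^3\sin\theta\,\sin(\psi+Nr\sin\theta),\quad \dot\psi=-\varepsilon\rho\sin(\psi+Nr\sin\theta).
$$
Averaging over $\theta$ gives, in terms of Bessel functions,
$$
\dot r=-\varepsilon r^2\rho^3J_1(Nr)\cos\psi,\qquad \dot\psi=-\varepsilon\rho J_0(Nr)\sin\psi.
$$
Let $c\in(0,N)$ be a zero of $J_1$, so that $J_1'(c)=J_0(c)\ne0$. Choose $\psi\in\{0,\pi\}$ with $J_0(c)\cos\psi>0$. Then $(c/N,\psi)$ is an equilibrium of the averaged system with the Jacobian matrix $-\varepsilon|J_0(c)|\operatorname{diag}(Nr^2\rho^3,\rho)$. By the averaging theorem~\cite[Theorem~4.1.1]{GH}, for small $\varepsilon>0$ each of these sinks gives a hyperbolic attracting cycle. Their number tends to infinity with $N$.

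Finally, stereographic projection followed by multiplication by $(1+\|y\|^2)^{q-1}$ turns a tangent field of degree $q$ on a sphere into a polynomial field of degree at most $2q+1$. We project from a point with $\xi=0$ and take $q=6$.
$\square$

\section{Limit sets of planar systems}

In this section the fields need not be polynomial, and condition~\eqref{nc} is not assumed. A {\em spiral} is an injectively immersed line or closed half-line, each infinite end of which winds onto a closed curve.

\begin{theorem}
Let $n=2$ and $X_0,\dots,X_k\in C^2$. For every initial point and almost every bounded path, if $G^+$ contains no equilibrium, then $G^+$ is:
\begin{itemize}
\item[a)] a transitive domain, or
\item[b)] a compact regular arc, or
\item[c)] the union of finitely many disjoint regular Jordan curves and a possibly empty family of spirals winding onto them.
\end{itemize}
In cases b) and c), all the fields $X_i$ are tangent to these curves.
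\end{theorem}

{\em Proof.}
Fix a path with the properties of Lemma~1, and let $K=G^+$. If $K$ has an interior point, a) holds. Assume that it has none. By Lemma~2, the fields span exactly a line at each point of $K$. So the largest eigenvalue of $\sum_{i=0}^kX_iX_i^T$ is simple in a neighborhood $U$ of $K$. Its eigenspaces form a $C^2$ line field on $U$, possibly non-orientable, which contains all $X_i$ on $K$. We call its maximal integral curves leaves.

By forward invariance and compactness, there is a $\delta>0$ such that every point of $K$ lies on a leaf segment of length $\delta$ contained in $K$. A {\em strand} is a connected component, in the topology of a leaf, of the intersection of that leaf with $K$. Thus $K$ is a union of strands. Each of them is a compact arc, a Jordan curve, a closed half-line, or a line, and its noncompact ends have infinite length.

{\em Step 1: if a strand $A$ is a compact arc, then $K=A$.}
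In a compact flow box with horizontal leaves, the heights of the points of $K$ form a nowhere dense set. Indeed, in a slightly larger box one can choose finitely many intervals $I_1,\dots,I_m$ so that each such height belongs to one of the sets $\{y\,|\,I_j\times\{y\}\subset K\}$. These sets are closed and have no interior points.

Extend $A$ slightly along its leaf to an arc whose ends are outside $K$. Take a flow box around this arc so thin that its vertical sides miss $K$, and choose its horizontal sides at heights not attained by $K$. The boundary of the box then misses the connected set $K$, so $K$ lies in the box. Such boxes exist in every neighborhood of $A$. Hence $K=A$, which is case b). From now on, assume that no strand is a compact arc.

{\em Step 2: every nonempty compact union of leaves $\Lambda\subset K$ contains a closed leaf.}
On the orientation double cover of $U$, the line field is spanned by a $C^2$ unit vector field. The preimage of $\Lambda$ contains a compact minimal set of its flow. This set is nowhere dense and has no fixed points. Cut off the field outside a compact neighborhood of the set, and embed that neighborhood in a closed surface. By Schwartz's theorem~\cite{Sc}, a minimal set of a $C^2$ flow on a closed connected surface is a fixed point, a periodic orbit, or the whole surface. So our set is a periodic orbit, and it projects to a closed leaf.

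A closed leaf $C$ in the plane has an annular neighborhood with an increasing return map on a transversal. As in the classical theory, monotonicity has two consequences. A nonclosed half-leaf that accumulates on $C$ winds onto $C$. The closed leaves passing sufficiently near $C$ correspond to fixed points of the return map and are nested.

The limit set of an infinite end of a strand is a compact union of leaves in $K$. Hence that end winds onto a closed leaf in $K$, and all noncompact strands are spirals.

{\em Step 3: $K$ contains only finitely many closed leaves.}
Suppose that $C_1,C_2,\dots$ are distinct closed leaves in $K$. The points all of whose neighborhoods meet infinitely many $C_m$ form a nonempty compact union of leaves. By Step~2, the $C_m$ accumulate on a closed leaf. So three of them are nested, say $C_1$ is inside $C_2$ and $C_3$ is outside $C_2$. All $X_i$ are tangent to $C_2$, so the closed disc bounded by $C_2$ is forward invariant. The path enters its interior, because $C_1\subset G^+$. By Lemma~1~b), it stays in the disc. This contradicts $C_3\subset G^+$, and c) follows.
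$\square$

All three cases occur. The closed boxes in part 2) of Theorem~3 are of type a). The fields $X_0=-x$, $X_1=(1-x_1^2)\partial_1$ with $x(0)=0$ give an arc. If $k=1$ and $X_0=0$, then $x(t)=e^{W(t)X_1}x(0)$, and $G^+$ is the closure of a full orbit of $X_1$. This orbit may be a spiral joining two limit cycles.

An algebraic curve contains no spiral. Under the assumptions of Theorem~1, case c) therefore reduces to a single Jordan curve.

The classical Poincar\'e--Bendixson theorem holds for Lipschitz fields. Its stochastic counterpart does not, because a diffusion can move along a line field that has no orientation. The example below combines Denjoy's construction with the quotient of the torus that is used for Plykin-type attractors~\cite{Pl}.

\begin{theorem}
There is a system~\eqref{sys} with $n=k=2$ and $X_0=0$, whose coefficients $f$ and $\sigma$ are compactly supported and belong to $C^{1,\alpha}$ for every $\alpha<1$, with the following property. For some initial point, $G^+$ almost surely contains no equilibrium and no Jordan curve, and it is locally the product of a Cantor set and an interval.
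\end{theorem}

{\em Proof.}
We first perform Denjoy's construction (see~\cite[Chapter~X]{He}) symmetrically. Fix an irrational $\beta$. Replace the points $j\beta+c$ of $\R/\mathbb Z$, where $j\in\mathbb Z$ and $c\in\{0,1/2\}$, by open intervals $I_{j,c}$ of length
$$
l_j=\kappa\,(|j|+j_0)^{-1}\log^{-2}(|j|+j_0).
$$
Here $j_0$ is large and $\kappa$ makes the total length equal to $1$. Center $I_{0,0}$ at $0$. Then $-I_{j,c}=I_{-j,c}$, and the complementary Cantor set $C=-C$ contains neither $0$ nor $1/2$.

For $j\ge0$, define $g:I_{j,c}\to I_{j+1,c}$ by $g'=1+(l_{j+1}/l_j-1)b$, where $b$ is a fixed smooth bump function of mean $1$, rescaled to $I_{j,c}$. For $j<0$, put $g(y)=-g^{-1}(-y)$. This map extends to a circle homeomorphism. We have $|l_{j+1}/l_j-1|=O(l_j^\alpha)$ for every $\alpha<1$, and $C$ has measure zero. Hence $g$ is a $C^{1,\alpha}$ diffeomorphism with $g'=1$ on $C$. It satisfies $g(y)=-g^{-1}(-y)$ everywhere, and $C$ is the minimal set of both $g$ and $g^2$.

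Consider the torus $\mathbb T=\mathbb C/(2\mathbb Z+i\mathbb Z)$ with the coordinate $\zeta=\theta+iy$. Lift $g$ to $\R$, and take a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. For $0\le\theta\le1$, let $Y=\partial_\theta+v\partial_y$ be the field tangent to the curves
$$
y=y_0+\chi(\theta)(g(y_0)-y_0).
$$
Extend it by $v(-\zeta)=v(\zeta)$. Both $v=\chi'(\theta)(g(y_0)-y_0)$ and $Yv=\chi''(\theta)(g(y_0)-y_0)$ are $C^{1,\alpha}$ functions of $\zeta$. The return map of $Y$ to $\{\theta=0\}$ is $g^2$. So the orbits through $\{0\}\times C$ form a minimal set $\Lambda=-\Lambda$ without periodic orbits. It meets each of the circles $\theta=0$ and $\theta=1$ in $C$, and thus avoids the four fixed points of $\zeta\mapsto-\zeta$.

Outside these four points, the Weierstrass function $\wp$ is a double covering of a planar domain that identifies $\zeta$ with $-\zeta$. Define there
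$$
(\varphi_1,\varphi_2)=\frac{(\sin\pi\theta,\ \sin2\pi y)}{\sqrt{\sin^2\pi\theta+\sin^22\pi y}} .
$$
The involution changes the signs of both $Y$ and $\varphi_j$. So the fields $\varphi_jY$ descend to planar $C^{1,\alpha}$ fields $X_j$. Since $\varphi_1^2+\varphi_2^2=1$, we have $\sum_j(\varphi_jY)^2=Y^2$. The It\^o drift corresponding to $X_0=0$ is therefore $\frac12Y^2\wp$, which is also $C^{1,\alpha}$. Multiplying $X_1$ and $X_2$ by a common smooth cutoff equal to $1$ near $\wp(\Lambda)$ preserves this regularity.

Let $\zeta(s)$ be an orbit of $Y$ in $\Lambda$, and let $ds=\sum_j\varphi_j(\zeta(s))dw_j$, $s(0)=0$. By L\'evy's theorem, $s(t)$ is a Brownian motion. By It\^o's formula, $x(t)=\wp(\zeta(s(t)))$ solves~\eqref{sys}. The process $s(t)$ takes every real value at arbitrarily large times, so $G^+=\wp(\Lambda)$. This set has the stated local structure, and $\sigma\ne0$ on it. A Jordan curve in it would lift to a periodic orbit in $\Lambda$, which is impossible.
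$\square$

\section{Stationary regimes of a rotating rigid body}

Consider first the single-axis orientation problem of~\cite{ZV} at the kinematic level. Let $\nu$ be a fixed unit vector written in the body frame. Suppose that the angular velocity is prescribed by a feedback $u^0(\nu)$ and is perturbed by white noises with intensities $u^j(\nu)$. The Poisson equations take the Stratonovich form
\begin{equation}
d\nu=\nu\times u^0(\nu)\,dt+\sum_{j=1}^k\nu\times u^j(\nu)\circ dw_j,\qquad\|\nu\|=1.
\label{poisson}
\end{equation}
Assume that all $u^i$ are polynomial of degree at most $d$, and that $\langle\nu,u^i\times u^j\rangle$ does not vanish identically on the sphere for some $i<j$. Then system~\eqref{poisson} has at most $704(2d+3)^2$ stationary regimes.

Indeed, as in Section~4, stereographic projection turns the fields $\nu\times u^i$ into positive multiples of polynomial fields of degree at most $2d+3$. They satisfy~\eqref{nc}, since $(\nu\times u^i)\times(\nu\times u^j)=\langle\nu,u^i\times u^j\rangle\nu$. Positive factors do not change the admissible curves, so Lemma~4 and the count of cells apply in this chart. Lemma~3 and property $(*)$ hold for the process on the sphere with the same proofs. No regime is concentrated at the center of projection, so the proof of Theorem~1 gives the stated bound.

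Consider next the Euler equations with two noisy jet torques:
\begin{equation}
\begin{aligned}
d\omega_1&=\Big(\frac{A_2-A_3}{A_1}\omega_2\omega_3+u_1(\omega)\Big)dt+\sum_{j=1}^k\sigma_{1j}(\omega)dw_j,\\
d\omega_2&=\Big(\frac{A_3-A_1}{A_2}\omega_1\omega_3+u_2(\omega)\Big)dt+\sum_{j=1}^k\sigma_{2j}(\omega)dw_j,\\
d\omega_3&=\frac{A_1-A_2}{A_3}\omega_1\omega_2\,dt.
\end{aligned}
\label{euler}
\end{equation}
Here $A_i$ are the principal moments of inertia. Assume that $A_1\ne A_2$, that the closed-loop system has degree at most $d$, and that the matrix $(\sigma_{ij})$ has rank two at some point. On an open dense set, the noise fields span the $(\omega_1,\omega_2)$-plane and the third component of $X_0$ is nonzero. So~\eqref{span} holds. By Theorem~2, system~\eqref{euler} has at most $Cd^3$ absolutely continuous regimes, where $C$ is an absolute constant. The estimate does not depend on the moments of inertia, the feedback gains, or the noise intensity.

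\section{Conclusions}

For planar polynomial stochastic systems whose vector fields are not everywhere collinear, the maximal number of stationary regimes in degree $d\ge2$ lies between $\lfloor d/2\rfloor^2$ and $704d^2$. Under the spanning condition~\eqref{span}, the maximal number of absolutely continuous regimes in $\R^n$ has the exact order $d^n$. Planar limit sets without equilibria admit a classification of Poincar\'e--Bendixson type for $C^2$ fields, and $C^2$ cannot be replaced by $C^{1,\alpha}$ with $\alpha<1$.

The constants have not been optimized. For $n=3$ without condition~\eqref{span}, only a lower bound in terms of $H(d)$ is obtained here. We have also not determined which families of spirals can occur in Theorem~4.

\end{document}
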